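# SHARP RATES OF THE PARALLEL SUBGRADIENT METHOD FOR SMOOTH CONVEX OPTIMIZATION WITH FIVE SIMPLE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel subgradient method of Hishinuma and Iiduka, $K\ge2$ users take projected steps of a common size and average the results. We determine how much the choice of step sizes can speed up this method when the users' functions are convex with bounded Lipschitz gradients. With the best step sizes for each instance, the error after $N$ iterations, in the worst case over all dimensions, has order $N^{-1}$ on the unit ball, $N^{-2/3}$ on half-spaces, $N^{-4/7}$ on products of a second-order cone with free variables, $\min\{K^{1/3}N^{-2/3},N^{-1/2}\}$ on boxes, and $N^{-1/2}$ on simplices. For each $N$, the lower bounds come from explicit instances that defeat all step-size sequences at once. Under the same assumptions, the incremental method attains $O(N^{-2/3})$ on boxes independently of $K$. With many users, no tuning of the parallel method can match that guarantee.

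## 1. Introduction

We study the following problem, in which each of $K\ge 2$ users knows one function.

**Problem 1.1.** Given convex functions $f_1,\dots,f_K$ on a real Hilbert space $H$ and a nonempty closed convex set $C\subset H$,
$$\text{minimize } F(x):=\frac1K\sum_{i=1}^K f_i(x)\quad\text{subject to } x\in C .$$

Suppose that $C$ is *simple*, meaning that the projection $P_C$ is cheap to evaluate. The incremental subgradient method [8] visits the users in turn. With its step size written as $\lambda_n/K$, it reads
$$\psi_{0,n}:=x_n,\qquad \psi_{i,n}:=P_C\Big(\psi_{i-1,n}-\frac{\lambda_n}{K}g_{i,n}\Big),\quad g_{i,n}\in\partial f_i(\psi_{i-1,n}),\qquad x_{n+1}:=\psi_{K,n}.\tag{1.1}$$
Hishinuma and Iiduka [4] proposed the parallel method
$$x_{n+1}:=\frac1K\sum_{i=1}^K P_C(x_n-\lambda_ng_{i,n}),\qquad g_{i,n}\in\partial f_i(x_n).\tag{1.2}$$
Assuming bounded subgradients, they proved approximate optimality for a constant step size and weak convergence for suitable diminishing step sizes. Their basic inequality gives an error of $O(N^{-1/2})$ after $N$ iterations. In their experiment with diminishing step sizes, (1.2) was slower than (1.1), and they asked for parallel methods that do better.

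For general nonsmooth functions, the order $N^{-1/2}$ is the black-box limit [9]. One would expect much more for smooth functions. If the users average their gradients *before* projecting, the error is $O(1/N)$ on every $C$, and long steps reduce it to about $N^{-1.27}$ [2]. Method (1.2) differs only in projecting first.

We determine the cost of this difference for convex functions with bounded Lipschitz gradients. The table gives the worst-case error of the best iterate when the step sizes are chosen optimally for each instance. Every entry is exact up to absolute constants (Theorem 3.14).

| Constraint | Error after $N$ iterations | Dimension of the hard instance |
|---|---|---|
| unit ball | $N^{-1}$ | $2$ |
| half-space | $N^{-2/3}$ | $2$ |
| second-order cone with free variables | $N^{-4/7}$ | $4$ |
| box, including the nonnegative orthant | $\min\{K^{1/3}N^{-2/3},\,N^{-1/2}\}$ | at most $1+\min\{K/2,\sqrt N\}$ |
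| probability simplex | $N^{-1/2}$ | $8N+1$ |

The hard instances depend on $N$ and $K$, but not on the step sizes. The lower bounds therefore cover line searches, arbitrarily long steps, and rules that know the solution. They also cover every weighted average of the iterates. The upper bounds are attained by step sizes fixed in advance, except on the ball, where our fixed rule loses a factor of $\log N$.

Thus the bound that follows from [4] cannot be improved on simplices, even for linear functions, or on orthants with $K\ge\sqrt N$ users, even for smooth functions. In the latter setting we prove that (1.1) has error $O(N^{-2/3})$ (Theorem 4.1).

It is known that averaging projected or proximal steps creates a bias. Yu [13] bounded the bias of averaged proximal steps by a multiple of the step size, which again leads to $O(N^{-1/2})$ without momentum. Pathak and Wainwright [10] showed that the fixed points of such iterations need not be minimizers. Yuan, Zaheer and Reddi [14] studied federated mirror descent, which contains (1.2), and described its "curse of primal averaging." For (1.2) under our assumptions, we know of no published rate better than $N^{-1/2}$ on the sets in the table, and no published lower bound valid for all step sizes.

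Limits of prescribed step-size schedules for ordinary gradient descent are studied in [6]. The exponent $2/3$ is familiar from methods with several local steps [12], and from incremental methods that are unconstrained [7] or project once per cycle [5]. There it arises because gradients are evaluated at different points. In (1.2) all gradients are evaluated at one point, and the whole loss comes from the constraint. Our upper bounds use the forward-backward envelope [11], the moving comparison point of Zamani and Glineur [15], and geometric step sizes as in [3].

Section 2 fixes the setting. Section 3 proves the lower bounds and then the matching upper bounds. Section 4 treats the incremental method, and Section 5 lists remaining questions.

## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The $j$th coordinate of $x$ is $x^{(j)}$. Throughout, $N\ge1$ is an integer.

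### 2.1. Gradients and projection

The normal cone of $C$ at $y\in C$ is
$$\mathcal N_C(y):=\{\nu:\langle\nu,w-y\rangle\le0\text{ for all }w\in C\}.$$
The projection is nonexpansive, and $v-P_C(v)\in\mathcal N_C(P_C(v))$. Hence, if $x\in C$, $\|g\|\le1$, $\lambda>0$ and $y=P_C(x-\lambda g)$, then
$$y=x-\lambda(g+\nu),\qquad \nu\in\mathcal N_C(y),\qquad\|\nu\|\le1,\qquad\|y-x\|\le\lambda.\tag{2.1}$$
The bound on $\nu$ holds because $y$ is at least as close to $x-\lambda g$ as $x$ is.

The next statement collects standard consequences of the descent lemma and cocoercivity [1, Chapter 18].

**Proposition 2.1.** *Let $f:H\to\mathbb R$ be convex with a $1$-Lipschitz gradient. Then $\mathrm{Id}-\lambda\nabla f$ is nonexpansive for $0\le\lambda\le2$, and*
$$f(z)-f(w)\le\langle\nabla f(x),z-w\rangle+\tfrac12\|z-x\|^2\qquad(x,z,w\in H).$$

### 2.2. Main problem

An *instance* consists of $H$, $C$, $f_1,\dots,f_K$ and $x_0$ satisfying the following.

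**Assumption 2.2.**

- (A1) $C\subset H$ is closed and convex, and $x_0\in C$.
- (A2) Each $f_i$ is convex and differentiable, $\|\nabla f_i\|\le1$, and $\nabla f_i$ is $1$-Lipschitz on $H$.
- (A3) $F$ has a minimizer $x^\star$ over $C$ with $\|x_0-x^\star\|\le1$.

Put $F^\star:=F(x^\star)$, so that $F(x_0)-F^\star\le1$. We consider five families of sets, each in all dimensions:

- unit balls $\{x:\|x\|\le1\}$;
- closed half-spaces;
- second-order cones with free variables, $\{(t,\xi,u)\in\mathbb R\times H_1\times H_2:\|\xi\|\le t\}$, where $H_1,H_2$ are Hilbert spaces;
- boxes $\{x:a_j\le x^{(j)}\le b_j\text{ for all }j\}$ in $\mathbb R^d$ or $\ell^2$, with infinite bounds allowed;
- simplices $\{x\in\mathbb R^d_+:\sum_jx^{(j)}=1\}$.

**Problem 2.3.** For each of these families $\mathcal C$, find the order of
$$E_{N,K}(\mathcal C):=\sup_{\text{instances with }C\in\mathcal C}\ \ \inf_{\lambda_0,\dots,\lambda_{N-1}>0}\ \ \min_{0\le n\le N}\big(F(x_n)-F^\star\big),$$
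where $\{x_n\}$ is generated by (1.2).

The starting point is the following result, stated in our normalization.

**Proposition 2.4** ([4, Lemma 3.3]). *For every instance and every $w\in C$, the iterates of (1.2) satisfy*
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-2\lambda_n(F(x_n)-F(w))+\lambda_n^2 .$$

Summing with $w=x^\star$ and $\lambda_n=N^{-1/2}$ gives, for every family,
$$E_{N,K}(\mathcal C)\le N^{-1/2}.\tag{2.2}$$

## 3. Parallel algorithm

Under Assumption 2.2, the method of [4] takes the following form.

**Algorithm 3.1.**

*Step 0.* Start from $x_0$ with $n=0$.

*Step 1.* Choose a common $\lambda_n>0$. Each user $i$ forms $y_{i,n}:=P_C(x_n-\lambda_n\nabla f_i(x_n))$.

*Step 2.* Set $x_{n+1}:=\frac1K\sum_iy_{i,n}$, increase $n$ by one, and return to Step 1.

All iterates lie in $C$. We denote the iteration map by $T_\lambda$, so that $x_{n+1}=T_{\lambda_n}(x_n)$. Let $\nu_{i,n}\in\mathcal N_C(y_{i,n})$ be given by (2.1), and put
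$$\nu_n:=\frac1K\sum_i\nu_{i,n},\qquad d_n:=\frac{x_n-x_{n+1}}{\lambda_n}.$$

**Lemma 3.2.** *We have $\|d_n\|\le1$ and, for all $z,w\in H$,*
$$F(z)-F(w)\le\langle d_n,z-w\rangle+\langle\nu_n,w-z\rangle+\tfrac12\|z-x_n\|^2 .$$

*Proof.* Averaging (2.1) gives $\|d_n\|\le1$ and $\nabla F(x_n)=d_n-\nu_n$. Apply Proposition 2.1 to $F$. ∎

### 3.1. Arbitrary step-size rule

Call an instance *$(N,\varepsilon)$-hard* if, for every choice of positive step sizes, $F-F^\star\ge\varepsilon$ on the convex hull of $x_0,\dots,x_N$.

In the first two examples, the method has to decrease a coordinate $u$ along which $F$ is nearly flat. A long step can do this, but it also pushes another coordinate up. Bringing that coordinate down drives $u$ back. A linear functional $\Psi$ measures the net progress.

**Lemma 3.3.** *Let $D\subset C$ contain $x_0$ and be invariant under every $T_\lambda$. Let $\Psi$ be linear with $\Psi(x_0)=1$, and let $0\le\delta\le1/(6N)$. Suppose that*
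$$\Psi(T_\lambda(x))\ge\Psi(x)-\delta\max\{\Psi(x)+2,0\}\qquad(x\in D,\ \lambda>0).\tag{3.1}$$
*Then $\Psi\ge1/2$ on the convex hull of $x_0,\dots,x_N$.*

*Proof.* By induction, $\Psi(x_n)+2\ge3(1-\delta)^n\ge3(1-N\delta)\ge5/2$ for $n\le N$. ∎

For $0<\theta\le1$, define a convex function $h\ge0$ on $\mathbb R$ by
$$h(0)=0,\qquad h'(t)=\min\{\max\{t/2,-\theta/8\},\theta\}.$$
Its derivative is $\frac12$-Lipschitz, and $h'(t)<\theta$ only if $t<2\theta$. The tangent at $-\theta/4$ gives
$$h(t)\ge-\frac{\theta t}8-\frac{\theta^2}{64}.\tag{3.2}$$

**Theorem 3.4.** *Let $m$ be an integer with $1\le m\le\min\{K/2,\sqrt N\}$, and let $U=\mathbb R$ or $U=\mathbb R_+$. There is an $(N,\,2^{-15}m^{1/3}N^{-2/3})$-hard instance with $C=U\times\mathbb R_+^m$.*

*Proof.* Let $0<\theta\le1/(32\sqrt m)$, to be fixed at the end. Put
$$p:=\frac1K\Big\lfloor\frac K{2m}\Big\rfloor\in\Big[\frac1{4m},\frac1{2m}\Big],$$
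and choose disjoint groups $G_1,\dots,G_m$ of $pK$ users each. For $x=(u,v_1,\dots,v_m)$, define
$$f_i(x):=h\Big(\frac1{\sqrt m}\sum_jv_j-\theta u\Big)-\frac p4\sum_jv_j+\frac12\sum_{j:\,i\in G_j}v_j,\qquad x_0:=(1,0,\dots,0).$$
The gradients have norm at most $2\theta+\frac18+\frac12\le1$ and Lipschitz constant at most $(1+\theta^2)/2$. Moreover,
$$F(x)=h\Big(\frac1{\sqrt m}\sum_jv_j-\theta u\Big)+\frac p4\sum_jv_j .$$
Thus Assumption 2.2 holds with $x^\star=0$ and $F^\star=0$.

The groups have equal sizes, so $D:=\{(u,v,\dots,v)\in C\}$ is invariant. Take $x=(u,v,\dots,v)\in D$, write $T_\lambda(x)=(u',v',\dots,v')$, and put $q:=h'(\sqrt m\,v-\theta u)$. Then $q/\sqrt m\le p/8$.

The mean of the users' partial derivatives in $v_j$ is therefore at most $3p/8$. For each user outside $G_j$, this derivative is at most $-p/8$. Projection does not decrease any coordinate, and the users in $G_j$ return a nonnegative value of $v_j$. Consequently,
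$$u'\ge u+\lambda\theta q,\qquad v'\ge v-\frac{3p\lambda}8,\qquad v'\ge(1-p)\Big(v+\frac{p\lambda}8\Big)\ge(1-p)v+\frac{p\lambda}{16}.\tag{3.3}$$

On $D$, let $\Psi:=u+2\theta^2v/p$. If $q=\theta$, the first two inequalities in (3.3) give
$$\Psi(T_\lambda(x))-\Psi(x)\ge\lambda\theta^2-\tfrac34\lambda\theta^2\ge0 .$$
If $q<\theta$, then $0\le\sqrt m\,v<\theta(u+2)\le\theta(\Psi(x)+2)$. The first and third inequalities give
$$\Psi(T_\lambda(x))-\Psi(x)\ge-\frac{\lambda\theta^2}8-2\theta^2v+\frac{\lambda\theta^2}8\ge-\frac{2\theta^3}{\sqrt m}(\Psi(x)+2).$$
Hence (3.1) holds with $\delta=2\theta^3/\sqrt m$.

By (3.2), on $D$ we have
$$F\ge\frac{\theta^2}8u+\Big(\frac{pm}4-\frac{\theta\sqrt m}8\Big)v-\frac{\theta^2}{64}\ge\frac{\theta^2}8\Psi-\frac{\theta^2}{64}.\tag{3.4}$$
The second inequality holds because the coefficient of $v$ is at least $1/32$, whereas $\theta^4/(4p)\le m\theta^4\le2^{-20}$.

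Now take $\theta:=\frac1{32}(\sqrt m/N)^{1/3}$. This is admissible because $m\le\sqrt N$, and it gives $N\delta\le1/6$. By Lemma 3.3 and (3.4), on the convex hull of the iterates,
$$F\ge\frac{3\theta^2}{64}\ge2^{-15}m^{1/3}N^{-2/3}.\qquad∎$$

**Remark 3.5.** A constant step size $\lambda$ does worse, even on a half-plane. Take $m=1$, $U=\mathbb R$ and $\theta=N^{-1/4}/32$ above. If $\lambda\le N^{-1/2}$, then (3.3) gives $u\ge1/2$ at $x_0,\dots,x_N$, and (3.4) gives $F\ge3\theta^2/64$ there. If $\lambda>N^{-1/2}$, this bound still holds at $x_0$, and every later iterate has $v\ge\lambda/64$ and $F\ge\lambda/1024$. In both cases $\min_{n\le N}F(x_n)\gtrsim N^{-1/2}$.

The remaining examples use two functions $f_+$ and $f_-$. We give each to $\lfloor K/2\rfloor$ users and, if $K$ is odd, give the zero function to the last user. With $\pi:=2\lfloor K/2\rfloor/K\ge2/3$, on $C$ we then have
$$F=\pi\,\frac{f_++f_-}2,\qquad T_\lambda=(1-\pi)\,\mathrm{Id}+\pi\,\widetilde T_\lambda,\tag{3.5}$$
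where $\widetilde T_\lambda$ is the iteration map for the two users $f_+,f_-$.

Let $Q:=\{(r,s,\xi):r,s\ge0,\ \xi^2\le2rs\}$. This self-dual cone is an isometric copy of the second-order cone in $\mathbb R^3$.

**Theorem 3.6.** *There is an $(N,\,2^{-19}N^{-4/7})$-hard instance with $C=\mathbb R\times Q$.*

*Proof.* Let $\theta:=N^{-2/7}/128$ and
$$f_\pm(u,r,s,\xi):=h(r-\theta u)+\frac\theta4r+\frac s2\pm\frac\xi2,\qquad x_0:=(1,0,0,0).$$
Assumption 2.2 holds with $x^\star=0$ and $F^\star=0$. By symmetry, $D:=C\cap\{\xi=0\}$ is invariant. Define
$$\Psi:=u+\frac\theta2(r-\theta s).$$
We claim that (3.1) holds with $\delta=3\theta^{7/2}$. By (3.5), it suffices to prove this for $\widetilde T_\lambda$.

Take $x=(u,r,s,0)\in D$, and put $q:=h'(r-\theta u)$ and
$$a:=\big(r-\lambda(q+\theta/4),\ s-\lambda/2,\ \lambda/2\big),\qquad (r',s',\xi'):=P_Q(a),\qquad(\rho,\sigma,\zeta):=P_Q(a)-a .$$
Then $x':=\widetilde T_\lambda(x)=(u+\lambda\theta q,r',s',0)$. By Moreau's decomposition [1, Theorem 6.29], the vector $(\rho,\sigma,\zeta)$ lies in $Q$ and is orthogonal to $(r',s',\xi')$. By (2.1), each of $\sigma$, $|r'-r|$ and $|s'-s|$ is at most $\lambda$. Substitution gives
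$$\Psi(x')-\Psi(x)=\frac\theta2\Big[\lambda\Big(q+\frac\theta4\Big)+\rho-\theta\sigma\Big].\tag{3.6}$$

Suppose that (3.6) is negative, since otherwise there is nothing to prove. Because $\rho\ge0$ and $\sigma\le\lambda$, we have $q<\theta$. Because $q+\theta/4\ge0$, we have $\rho<\theta\sigma$, and in particular $\sigma>0$. Orthogonality and membership in $Q$ yield
$$0=\rho r'+\sigma s'+\zeta\xi'\ge\big(\sqrt{\rho r'}-\sqrt{\sigma s'}\big)^2 .$$
Thus $\sigma s'=\rho r'$, and so $s'\le\theta r'$. It follows that $|\xi'|\le\sqrt{2\theta}\,r'$ and $|\zeta|\le\sqrt{2\theta}\,\sigma$. Therefore
$$\frac\lambda2=\xi'-\zeta\le\sqrt{2\theta}\,(r+2\lambda).$$
As $\sqrt{2\theta}\le1/8$, we obtain $\lambda\le4\sqrt{2\theta}\,r\le r/2$.

This gives $s\le\theta(r+\lambda)+\lambda\le r$, and hence $u\le\Psi(x)$. Since $q<\theta$, we conclude that $r<\theta(u+2)\le\theta(\Psi(x)+2)$. Returning to (3.6),
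$$\Psi(x)-\Psi(x')\le\frac{\theta^2\lambda}2\le2\sqrt2\,\theta^{5/2}r\le3\theta^{7/2}(\Psi(x)+2),$$
which proves the claim.

We have $N\delta\le1/6$, so Lemma 3.3 applies. By (3.2), on $D$,
$$\frac{f_++f_-}2\ge\frac{\theta^2}8u+\frac\theta8r+\frac s2-\frac{\theta^2}{64}\ge\frac{\theta^2}8\Psi-\frac{\theta^2}{64}.$$
Hence $F\ge\frac23\cdot\frac3{64}\theta^2=2^{-19}N^{-4/7}$ on the convex hull of the iterates. ∎

The last two examples need only linear functions. The simplex example is a form of the classical slow convergence of projections onto two lines that meet at a small angle.

**Theorem 3.7.** *There are instances with linear $f_i$ that are*

1. *$(N,\,1/(12N))$-hard on the unit ball of $\mathbb R^2$;*
2. *$(N,\,1/(24\sqrt N))$-hard on the simplex in $\mathbb R^{8N+1}$.*

*Proof.* (1) Let $\theta:=1/(4N)$, $f_\pm(u,\xi):=-\theta u\pm\xi/2$ and $x_0:=0$. The solution is $(1,0)$, and the iterates have the form $(u,0)$ with $u\ge0$. The first coordinate of $P_C(u+\lambda\theta,\mp\lambda/2)$ is at most
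$$\frac{u+\lambda\theta}{\max\{1,\lambda/2\}}\le u+2\theta .$$
Thus $u\le1/2$ at $x_0,\dots,x_N$. On their convex hull, $F-F^\star=\pi\theta(1-u)\ge1/(12N)$.

(2) Let $m:=4N$. Split the coordinates into $\{0\}$ and two sets $J_+,J_-$ of size $m$, and put
$$f_\pm(x):=\frac1{\sqrt m}\sum_{j\in J_\pm}x^{(j)}.$$
Let $x_0^{(0)}=1/2$, and let all other coordinates of $x_0$ equal $1/(4m)$. The solution is the vertex with $x^{(0)}=1$, and Assumption 2.2 holds.

For $x\in C$, the projection of $a:=x-\lambda\nabla f_\pm$ has coordinates $\max\{a^{(j)}+t,0\}$, where $t$ makes their sum equal to one. Since $a\le x$ coordinatewise, $t\ge0$. The gradient vanishes in $m+1$ coordinates, including coordinate $0$, and each of these increases by $t$. Hence $t\le1/(m+1)$.

It follows that $x_n^{(0)}\le3/4$ for $n\le N$. On the convex hull of the iterates,
$$F-F^\star=\frac{\pi(1-x^{(0)})}{2\sqrt m}\ge\frac1{24\sqrt N}.\qquad∎$$

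### 3.2. Diminishing step-size rule

The upper bounds rest on a geometric property: an average of normal vectors at nearby points should be almost normal at some nearby point.

**Assumption 3.8.** There are $B\ge1$ and $\gamma\in[4/3,2]$ with the following property. Let $0<\lambda\le1$, let $x,y_1,\dots,y_K\in C$ satisfy $\|y_i-x\|\le\lambda$, and let $\nu_i\in\mathcal N_C(y_i)$ satisfy $\|\nu_i\|\le1$. Then, with $\nu:=\frac1K\sum_i\nu_i$, some $z\in C$ satisfies
$$\|z-x\|^2+\sup_{w\in C}\langle\nu,w-z\rangle\le B\lambda^\gamma .$$

The supremum is nonnegative, and it vanishes when $\nu\in\mathcal N_C(z)$.

**Lemma 3.9.** *Assumption 3.8 holds with $(B,\gamma)=(1,2)$ for half-spaces, $(K,2)$ for boxes, and $(8,4/3)$ for second-order cones with free variables.*

*Proof.* If $\nu=0$, take $z=x$. Otherwise, fix $l$ with $\nu_l\ne0$.

For a half-space, take $z=y_l$. This point is on the boundary, so $\nu\in\mathcal N_C(z)$.

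For a box, let $z^{(j)}$ be $b_j$, $a_j$ or $x^{(j)}$ according as $\nu^{(j)}$ is positive, negative or zero. In the first two cases some $\nu_i^{(j)}$ has the same sign as $\nu^{(j)}$, and then $z^{(j)}=y_i^{(j)}$. Hence
$$\|z-x\|^2\le\sum_i\|y_i-x\|^2\le K\lambda^2,$$
and $\nu\in\mathcal N_C(z)$.

For the cone, write $x=(t,\xi,u)$. If $t\le2\lambda^{2/3}$, take $z=(0,0,u)$. Then $\mathcal N_C(z)$ is the whole polar cone, so it contains $\nu$, and $\|z-x\|^2\le2t^2\le8\lambda^{4/3}$.

If $t>2\lambda^{2/3}$, take $z=y_l$. Whenever $\nu_i\ne0$, there is a unit vector $e_i$ such that
$$y_i=(t_i,t_ie_i,u_i),\qquad \nu_i=\frac{\|\nu_i\|}{\sqrt2}(-1,e_i,0),\qquad t_i\ge t-\lambda\ge\lambda^{2/3}.$$
Since $4\lambda^2\ge\|t_ie_i-t_le_l\|^2\ge2t_it_l(1-\langle e_i,e_l\rangle)$, every $w\in C$ satisfies
$$\langle\nu_i,w-z\rangle\le\langle\nu_i,y_i-y_l\rangle\le\frac{t_l(1-\langle e_i,e_l\rangle)}{\sqrt2}\le\frac{\sqrt2\,\lambda^2}{t_i}\le\sqrt2\,\lambda^{4/3}.$$
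Average over $i$ and add $\|z-x\|^2\le\lambda^2\le\lambda^{4/3}$. ∎

Given $B\ge1$ and $\gamma\in[4/3,2]$, we use the step sizes
$$\lambda_n:=\Lambda\Big(1-\frac nN\Big)^6\quad(0\le n<N),\qquad\Lambda:=(BN)^{-1/(1+\gamma)}.\tag{3.7}$$
They satisfy $\lambda_0\le1$ and $\sum_n\lambda_n^3\le N\Lambda^{1+\gamma}\le1$. The first task is to show that the vectors $d_n$ are small on average.

**Lemma 3.10.** *For every instance, Algorithm 3.1 with (3.7) satisfies*
$$F(x_N)-F^\star+\frac14\sum_{n<N}\lambda_n\|d_n\|^2\le6.\tag{3.8}$$

*Proof.* Put $\ell_i(y;x):=f_i(x)+\langle\nabla f_i(x),y-x\rangle$. Consider the mean of the forward-backward envelopes [11],
$$\varphi_\lambda(x):=\frac1K\sum_i\min_{y\in C}\Big\{\ell_i(y;x)+\frac{\|y-x\|^2}{2\lambda}\Big\}\qquad(x\in C).$$
The $i$th minimum is attained at $y_i=P_C(x-\lambda\nabla f_i(x))$, and $F-\lambda/2\le\varphi_\lambda\le F$.

For $0<\lambda'\le\lambda$, the trial points $x+(\lambda'/\lambda)(y_i-x)$ give $\varphi_{\lambda'}-F\le(\lambda'/\lambda)(\varphi_\lambda-F)$. Therefore
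$$\varphi_{\lambda'}+\lambda'/2\le\varphi_\lambda+\lambda/2.\tag{3.9}$$

By convexity and (A2),
$$\ell_i(y_{i,n};x_{n+1})-\ell_i(y_{i,n};x_n)\le\langle\nabla f_i(x_{n+1})-\nabla f_i(x_n),\,y_{i,n}-x_n\rangle\le\lambda_n^2\|d_n\|.$$
Since $x_{n+1}$ is the mean of the points $y_{i,n}$,
$$\frac1K\sum_i\|y_{i,n}-x_{n+1}\|^2=\frac1K\sum_i\|y_{i,n}-x_n\|^2-\lambda_n^2\|d_n\|^2 .$$
Using the $y_{i,n}$ as trial points at $x_{n+1}$, we obtain
$$\varphi_{\lambda_n}(x_{n+1})-\varphi_{\lambda_n}(x_n)\le-\frac{\lambda_n}2\|d_n\|^2+\lambda_n^2\|d_n\|\le-\frac{\lambda_n}4\|d_n\|^2+\lambda_n^3 .$$
Sum over $n$, using (3.9) between consecutive steps. The left side of (3.8) is then at most $F(x_0)-F^\star+\lambda_0/2+\sum_n\lambda_n^3\le5/2$. ∎

The next lemma is stated for general sequences because Section 4 also uses it. Its proof adapts the moving comparison point of [15]. Here that point moves toward an auxiliary point $z_n$ rather than toward $x_n$.

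**Lemma 3.11.** *Fix an instance, and let $\lambda_n$ be given by (3.7). Suppose that $x_0,\dots,x_N\in C$ satisfy $x_{n+1}=x_n-\lambda_nd_n$, $\|d_n\|\le1$, and (3.8). Put $\varepsilon_n:=B\lambda_n^\gamma$, and suppose that for each $n<N$ there is $z_n\in C$ with*
$$\|z_n-x_n\|^2\le\varepsilon_n,\qquad F(z_n)-F(w)\le\langle d_n,z_n-w\rangle+\varepsilon_n\quad(w\in C).\tag{3.10}$$
*Then*
$$F(x_N)-F^\star\lesssim\eta:=B^{1/(1+\gamma)}N^{-\gamma/(1+\gamma)}.$$

*Proof.* By (3.8), we may assume $\eta\le1$. Note that $\eta=B\Lambda^\gamma=1/(\Lambda N)$. Define
$$\tau_N:=\Lambda N^{-6},\qquad\tau_n:=\tau_{n+1}+\lambda_n,\qquad\alpha_n:=\frac{\lambda_n}{\tau_n},\qquad\beta_n:=\frac{\lambda_n}{\tau_{n+1}}=\frac{\alpha_n}{1-\alpha_n}.$$
Let $w_0:=x^\star$ and $w_{n+1}:=(1-\alpha_n)w_n+\alpha_nz_n\in C$, and put
$$V_n:=F(w_n)+\frac{\|x_n-w_n\|^2}{2\tau_n}.$$

Fix $n$, and write $a:=x_n-w_n$ and $b:=x_n-z_n$. Convexity and (3.10) give
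$$F(w_{n+1})\le F(w_n)+\alpha_n\langle d_n,a-b\rangle+\alpha_n\varepsilon_n .$$
We also have $x_{n+1}-w_{n+1}=(1-\alpha_n)a+\alpha_nb-\lambda_nd_n$ and $\tau_{n+1}=(1-\alpha_n)\tau_n$. Thus
$$\frac{\|x_{n+1}-w_{n+1}\|^2}{2\tau_{n+1}}\le\frac{\|a\|^2}{2\tau_n}+\frac{\alpha_n\|b\|^2}{2\tau_{n+1}}-\alpha_n\langle d_n,a\rangle-\alpha_n\beta_n\langle d_n,b\rangle+\frac{\beta_n\lambda_n}2\|d_n\|^2 .$$
Add the two inequalities. Using $\alpha_n(1+\beta_n)=\beta_n$, $\|b\|\le\sqrt{\varepsilon_n}$ and $\lambda_n\|d_n\|\le\lambda_n\le\sqrt{\varepsilon_n}$, we find
$$\begin{aligned}V_{n+1}-V_n&\le\beta_n\varepsilon_n+\frac{\beta_n^2\varepsilon_n}{\lambda_n}+2\beta_n\sqrt{\varepsilon_n}\,\|d_n\|\\&\le\beta_n\varepsilon_n+\frac{2\beta_n^2\varepsilon_n}{\eta\lambda_n}+\eta\lambda_n\|d_n\|^2 .\end{aligned}\tag{3.11}$$

Put $k:=N-n$. Since $1+\sum_{j=1}^{k-1}j^6\ge(1+(k-1)^7)/7\ge k^7/448$, we have $\beta_n\le448/k$. Since $\gamma\ge4/3$,
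$$\varepsilon_n=\eta\Big(\frac kN\Big)^{6\gamma}\le\eta\Big(\frac kN\Big)^8,\qquad\frac{\varepsilon_n}{\eta\lambda_n}\le\frac{\eta k^2}N .$$
The first two terms in the last line of (3.11) are therefore $\lesssim\eta/N$. By (3.8), the third terms sum to at most $24\eta$. Hence $V_N-V_0\lesssim\eta$.

Finally, $\tau_0\ge\Lambda N/7$ gives $V_0\le F^\star+7\eta/2$. Since $\tau_N\le1/N\le\eta$,
$$F(x_N)\le F(w_N)+\|x_N-w_N\|\le V_N+\frac{\tau_N}2\le V_N+\frac\eta2 .\qquad∎$$

**Theorem 3.12.** *Under Assumptions 2.2 and 3.8, Algorithm 3.1 with (3.7) satisfies*
$$F(x_N)-F^\star\lesssim B^{1/(1+\gamma)}N^{-\gamma/(1+\gamma)}.$$
*In particular, the error of the last iterate is $\lesssim N^{-2/3}$ on half-spaces, $\lesssim K^{1/3}N^{-2/3}$ on boxes, and $\lesssim N^{-4/7}$ on second-order cones with free variables.*

*Proof.* Lemma 3.10 gives (3.8). Assumption 3.8, (2.1) and Lemma 3.2 give (3.10). Apply Lemma 3.11, and then Lemma 3.9. ∎

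### 3.3. Step-size rules for the unit ball

The curvature of the ball, which is the constraint in the experiment of [4], permits a faster rate.

**Theorem 3.13.** *Consider an instance in which $C$ is the unit ball.*

1. *Some step sizes, depending on the instance, give $\min_{n\le N}F(x_n)-F^\star\le36/N$.*
2. *If $N\ge2$ and $\varepsilon:=18(\log N)/N\le1$, then $\lambda_n:=(1-\varepsilon/9)^n$ gives $\min_{n\le N}F(x_n)-F^\star\le\varepsilon$.*

*Proof.* Let $w\in C$ and $\lambda_n\le1$. We first show that
$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-2\lambda_n(F(x_{n+1})-F(w))\tag{3.12}$$
whenever $\|w\|\le1-2\lambda_n$ or $\|x_n-w\|\ge3\sqrt{\lambda_n}$.

If $\nu_{i,n}\ne0$, then $\|y_{i,n}\|=1$ and $\nu_{i,n}$ is a positive multiple of $y_{i,n}$. From $\|x_{n+1}-y_{i,n}\|\le2\lambda_n$ we get $\langle y_{i,n},x_{n+1}\rangle\ge1-2\lambda_n$. Either condition on $w$ gives $\langle y_{i,n},w\rangle\le1-2\lambda_n$. For the second condition, use $\|w-y_{i,n}\|\ge2\sqrt{\lambda_n}$ and $\langle y_{i,n},w\rangle\le1-\frac12\|w-y_{i,n}\|^2$.

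Thus $\langle\nu_n,w-x_{n+1}\rangle\le0$. Lemma 3.2 with $z=x_{n+1}$ now yields
$$2\lambda_n(F(x_{n+1})-F(w))\le2\lambda_n\langle d_n,x_{n+1}-w\rangle+\lambda_n^2\|d_n\|^2=\|x_n-w\|^2-\|x_{n+1}-w\|^2,$$
which is (3.12).

(1) Suppose that the current iterate $x\ne x^\star$ has error at most $e$, where $0<e\le1$. Put $R:=\|x-x^\star\|\le2$ and $w:=(x+x^\star)/2$. Then $\|w\|\le1-R^2/8$ and $F(w)\le F^\star+e/2$.

Use the step size $R^2/16$. Summing (3.12) shows that one of the next $j$ iterates has value at most $F(w)+2/j$. So an iterate with error at most $3e/4$ appears within $\lceil8/e\rceil\le9/e$ steps, and we repeat the procedure from there.

Starting with $e=1$, the error falls to $(3/4)^l$ within $27(4/3)^l$ iterations. For $N\ge27$, take the largest $l$ with $27(4/3)^l\le N$. Then $(3/4)^l\le36/N$. For $N<27$, the point $x_0$ suffices.

(2) Suppose that $x_0,\dots,x_N$ all have error greater than $\varepsilon$. We show by induction that $\|x_n-x^\star\|^2\le18\lambda_n$, which is clear for $n=0$. If $\|x_n-x^\star\|\ge3\sqrt{\lambda_n}$, then (3.12) gives
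$$\|x_{n+1}-x^\star\|^2\le(18-2\varepsilon)\lambda_n=18\lambda_{n+1}.$$
Otherwise, $\|x_{n+1}-x^\star\|^2\le(3\sqrt{\lambda_n}+\lambda_n)^2\le16\lambda_n\le18\lambda_{n+1}$. Hence
$$\varepsilon^2<\|x_N-x^\star\|^2\le18\exp(-\varepsilon N/9)=18/N^2,$$
which contradicts the definition of $\varepsilon$. ∎

The results so far settle Problem 2.3.

**Theorem 3.14.** *For all $N\ge1$ and $K\ge2$,*
$$E_{N,K}(\mathcal C)\asymp\begin{cases}N^{-1}&\text{for unit balls},\\ N^{-2/3}&\text{for half-spaces},\\ N^{-4/7}&\text{for second-order cones with free variables},\\ \min\{K^{1/3}N^{-2/3},\,N^{-1/2}\}&\text{for boxes, and also for orthants alone},\\ N^{-1/2}&\text{for simplices}.\end{cases}$$

*Proof.* The upper bounds are (2.2) and Theorems 3.12 and 3.13. For half-spaces, apply Theorem 3.4 with $m=1$ and $U=\mathbb R$. For orthants, apply it with $U=\mathbb R_+$ and
$$m=\min\{\lfloor K/2\rfloor,\lfloor\sqrt N\rfloor\}\ge\tfrac13\min\{K,\sqrt N\}.$$
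The other lower bounds are Theorems 3.6 and 3.7. ∎

## 4. Comparison with the incremental method

An iteration of (1.1) and an iteration of (1.2) each use $K$ gradients and $K$ projections. On boxes, the incremental method avoids the factor $K^{1/3}$.

**Theorem 4.1.** *Suppose that Assumption 2.2 holds and that $C$ is a box. Then (1.1), with $\lambda_n$ given by (3.7) for $(B,\gamma)=(2,2)$, satisfies $F(x_N)-F^\star\lesssim N^{-2/3}$.*

*Proof.* Put $d_n:=(x_n-x_{n+1})/\lambda_n$ and $g_n:=\frac1K\sum_ig_{i,n}$. By (2.1), $d_n=g_n+\nu_n$, where $\nu_n$ is the mean of vectors $\nu_{i,n}\in\mathcal N_C(\psi_{i,n})$ of norm at most one. Any two of $\psi_{0,n},\dots,\psi_{K,n}$ are within distance $\lambda_n$, so $\|d_n\|\le1$. We check the two remaining hypotheses of Lemma 3.11.

*Condition (3.10).* Define $z_n$ from $x_n$ and the signs of the coordinates of $\nu_n$, as in Lemma 3.9. Then $\nu_n\in\mathcal N_C(z_n)$, and each $z_n^{(j)}$ equals $\psi_{i,n}^{(j)}$ for some $i\ge0$. Hence
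$$|z_n^{(j)}-x_n^{(j)}|\le\frac{\lambda_n}K\sum_i|g_{i,n}^{(j)}|,$$
and the triangle inequality gives $\|z_n-x_n\|\le\lambda_n$. Apply Proposition 2.1 to $f_i$ at $\psi_{i-1,n}$ and average. For $w\in C$,
$$F(z_n)-F(w)\le\langle g_n,z_n-w\rangle+2\lambda_n^2\le\langle d_n,z_n-w\rangle+2\lambda_n^2 .$$

*Condition (3.8).* Keeping the vectors $g_{i,n}$ fixed, let $S_n$ apply the maps $x\mapsto P_C(x-\lambda_ng_{i,n}/K)$ successively for $i=1,\dots,K$. Thus $S_n(x_n)=x_{n+1}$.

On the real line, a composition of projections onto closed intervals is a projection onto a closed interval, possibly a single point. Consequently, $S_n(x)^{(j)}$ is the projection of $x^{(j)}-\lambda_ng_n^{(j)}$ onto an interval that does not depend on $x$. Since $\lambda_n\nu_n=x_n-\lambda_ng_n-x_{n+1}$, it follows that $\langle\nu_n,S_n(x)-x_{n+1}\rangle\le0$ for every $x$. Therefore
$$\lambda_n\langle\nu_n,d_n\rangle\le\omega_n:=\inf_x\|S_n(x)-x_n\|.\tag{4.1}$$

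Clearly $\omega_0\le\lambda_0$. For $n\ge1$, put $\delta_n:=\lambda_{n-1}-\lambda_n$. The nonexpansiveness in Proposition 2.1 gives, by induction on $i$,
$$\|\psi_{i,n}-\psi_{i,n-1}\|\le\lambda_{n-1}\|d_{n-1}\|+\frac iK\delta_n .$$
Since the gradients are $1$-Lipschitz,
$$\omega_n\le\|S_n(x_{n-1})-S_{n-1}(x_{n-1})\|\le\frac1K\sum_i\|\lambda_ng_{i,n}-\lambda_{n-1}g_{i,n-1}\|\le\lambda_{n-1}^2\|d_{n-1}\|+2\delta_n .$$

Convexity, the bound $\|\nabla F(x_{n+1})-g_n\|\le\lambda_n$, and (4.1) imply
$$F(x_{n+1})-F(x_n)\le-\lambda_n\langle\nabla F(x_{n+1}),d_n\rangle\le-\lambda_n\|d_n\|^2+\omega_n+\lambda_n^2\|d_n\|.$$
Sum over $n$ and use $2\lambda_n^2\|d_n\|\le\frac12\lambda_n\|d_n\|^2+2\lambda_n^3$. This gives
$$F(x_N)-F^\star+\frac12\sum_{n<N}\lambda_n\|d_n\|^2\le1+3\lambda_0+2\sum_{n<N}\lambda_n^3\le6 .$$
So (3.8) holds, and Lemma 3.11 applies. ∎

For $K\ge\max\{2,\sqrt N\}$, Theorems 3.4 and 4.1 give a single smooth instance on a nonnegative orthant that separates the two methods. The incremental method reaches an error of $O(N^{-2/3})$ with a prescribed diminishing step size. The parallel method has error $\gtrsim N^{-1/2}$ with every sequence of step sizes.

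## 5. Conclusion and future work

For convex functions with bounded Lipschitz gradients, we found the best worst-case order that step sizes can give the parallel subgradient method on five families of simple sets. Smoothness improves the bound obtained from [4] on balls, half-spaces, second-order cones with free variables, and boxes with few users. It gives no improvement on high-dimensional simplices or on orthants with many users. On such orthants, a parallel method that matches the incremental one must change more than the common step size.

Our lower bounds do not cover momentum or user-dependent step sizes. We have not determined whether the factor $\log N$ is necessary for prescribed step sizes on the ball, or the exact rate on a second-order cone without free variables. It would also be useful to find the separate dependence on the gradient bound and the smoothness constant, both of which we normalized to one.
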